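# A Short Convergence Proof of Vanilla Gradient Descent for Asymmetric Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers gradient descent with spectral initialization for asymmetric low-rank matrix completion, with no regularization or projection. Zhang, Chen, Li, Pang and Gong obtained a linear convergence rate for this method by coupling it with one leave-one-out trajectory for each row and column. We give a short proof that uses no auxiliary trajectory. Completing a square shows that the squared row norms of the factors grow at most linearly in time. Since the steps shrink geometrically, incoherence deteriorates only by a logarithmic factor in the dimension, and a count of the observed entries in submatrices absorbs this factor. Probability is used only for the sampling set and the initial point. The proof yields the full theorem, with a smaller sampling rate, a larger step size and no limit on the number of iterations.

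## I. Introduction

Matrix completion asks for a rank-$r$ matrix $M_\star\in\mathbb R^{d_1\times d_2}$, given its entries on a random set $\Omega\subset[d_1]\times[d_2]$. Let $\mathcal P_\Omega$ set all entries outside $\Omega$ to zero, and let $p$ be the sampling probability. The simplest factorized formulation is

$$
\min_{X\in\mathbb R^{d_1\times r},\,Y\in\mathbb R^{d_2\times r}} f(X,Y)\triangleq\frac1{2p}\|\mathcal P_\Omega(XY^\top-M_\star)\|_{\mathrm F}^2. \tag{1}
$$

Zhang et al. [1, Theorem 1] showed that vanilla gradient descent (VGD) on (1) converges linearly from the spectral initialization. The main difficulty is that $f$ is well behaved only where the rows of $X$ and $Y$ are small, and the algorithm does not enforce this.

Throughout, $n=d_1+d_2$, $d=\min\{d_1,d_2\}$ and $\bar d=\max\{d_1,d_2\}$. We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row.

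### A. Motivations

The proof in [1] runs $n$ auxiliary gradient sequences on modified, balanced objectives. A five-part induction then shows that each row of the iterate stays *close to its target*. For convergence, it is enough that each row stays *small*, and this is much easier to prove.

The gradient flow of (1) shows why. Let $x_i$ and $y_j$ be the rows of $X$ and $Y$, and put $z_{ij}=x_i^\top y_j$. Then

$$
\frac{\mathrm d}{\mathrm dt}\|x_i\|^2=\frac2p\sum_{j:(i,j)\in\Omega}z_{ij}\big([M_\star]_{ij}-z_{ij}\big)\le\frac1{2p}\sum_{j:(i,j)\in\Omega}[M_\star]_{ij}^2 .
$$

The right side does not involve the iterate, so the dependence between the iterate and $\Omega$ is irrelevant. Moreover, the bound is needed only for a time proportional to $\log n$. After that time, a linearly convergent trajectory has almost stopped moving.

### B. Contributions

1) This paper proves the theorem of [1] by a deterministic induction on the actual iterates. The argument needs no leave-one-out gradient sequence, Hessian estimate or bound on the balancing term. Apart from textbook facts, it quotes only two general concentration inequalities. In particular, the properties of the initial point are proved here.

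2) The result is stronger than that of [1]. The factor $\mu^3r^3\kappa^{16}$ in the sampling rate becomes $\mu^2r^3\kappa^7$, and the bound holds for all iterations. For square matrices with fixed $\mu,r,\kappa$, the admissible step size grows from order $1/(\sigma_{\max}\sqrt n)$ to order $1/(\sigma_{\max}\log n)$. These parameters are defined in Section III.

### C. Related Work

Candès and Recht [2] proved exact recovery by nuclear norm minimization. We use their isometry on the tangent space, with the Bernstein-type proof found in Recht [3]. Keshavan et al. [4] and Sun and Luo [5] analyzed factorized methods that penalize large rows. As in those works, we split the residual into a tangent part and a quadratic part, and bound the latter by a random graph estimate.

Ma et al. [6] removed the penalty for positive semidefinite matrices by means of leave-one-out trajectories. Chen et al. [7] extended that method to rectangular matrices with a balancing penalty, at a sampling rate quadratic in $r$. Ma, Li and Chi [8] removed the balancing penalty in matrix sensing, and we use their distance and its first-order optimality condition. The closest work, [1], combines these two lines.

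More recently, Huang and Gu [9] applied leave-one-out trajectories to generalized factor models. Cui and Xu [10] developed a general framework for unregularized descent. It takes as hypotheses a restricted isometry throughout a neighborhood and, for row-wise control, further regularity conditions. Cai et al. [11] reached a sampling rate linear in $r$, up to logarithms, for Riemannian methods with a different initialization.

Several other steps below adapt known ideas. The row inequality is a case of the standard potential inequality for least-squares gradient descent [12], applied to one row with the zero vector as comparator. Confining the iterates by their path length appears in, for example, [13]. The submatrix count is a variant of the discrepancy bounds for sparse random graphs [14]. For the initial point we use a Procrustes argument as in [15], and a single row-deletion argument for eigenvectors in the spirit of [6], [16]. To our knowledge, using the row inequality and the submatrix count in place of leave-one-out trajectories is new.

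### D. Organization

Section II recalls the algorithm. Section III states the theorem, deduces the result of [1] and outlines the proof. Section IV concludes. Appendix A carries out the induction, Appendix B states the two quoted inequalities, and Appendix C proves the remaining lemmas.

## II. Algorithms

Let $U_0\Sigma_0V_0^\top$ be the rank-$r$ truncated singular value decomposition (SVD) of $p^{-1}\mathcal P_\Omega(M_\star)$. VGD with step size $s$ starts from

$$
X_0=U_0\Sigma_0^{1/2},\qquad Y_0=V_0\Sigma_0^{1/2},
$$

and iterates

$$
\begin{aligned}
X_{k+1}&=X_k-\frac sp\,\mathcal P_\Omega(X_kY_k^\top-M_\star)\,Y_k,\\
Y_{k+1}&=Y_k-\frac sp\,\mathcal P_\Omega(X_kY_k^\top-M_\star)^\top X_k .
\end{aligned}
$$

In terms of the stacked matrix $F=[X^\top,Y^\top]^\top$, this is $F_{k+1}=F_k-s\nabla f(F_k)$.

## III. Convergence Guarantees

Let $M_\star=U_\star\Sigma_\star V_\star^\top$ be the compact SVD. Denote its extreme nonzero singular values by $\sigma_{\max}$ and $\sigma_{\min}$, and put $\kappa=\sigma_{\max}/\sigma_{\min}$.

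**Assumption 1 (Bernoulli Sampling).** Each pair $(i,j)$ belongs to $\Omega$ independently with probability $p\in(0,1]$.

**Assumption 2 (Incoherence).** $\|U_\star\|_{2,\infty}^2\le\mu r/d_1$ and $\|V_\star\|_{2,\infty}^2\le\mu r/d_2$.

Necessarily $\mu\ge1$. Let $F_\star$ stack $X_\star=U_\star\Sigma_\star^{1/2}$ and $Y_\star=V_\star\Sigma_\star^{1/2}$. As in [1], [8], the error is measured by

$$
\operatorname{dist}(F,F_\star)^2\triangleq\inf_{Q\in\mathrm{GL}(r)}\Big(\|XQ-X_\star\|_{\mathrm F}^2+\|YQ^{-\top}-Y_\star\|_{\mathrm F}^2\Big). \tag{2}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $C_1$ be a sufficiently large absolute constant. Suppose that*

$$
p\ge\frac{C_1\mu^2r^3\kappa^7\,n\log n}{d^2},\qquad 0<s\le\frac{d}{800\,\mu r\kappa^2\sigma_{\max}\,n\log n}. \tag{3}
$$

*Then, with probability at least $1-n^{-5}$, for all $k\ge0$,*

$$
\operatorname{dist}(F_k,F_\star)\le\Big(1-\frac{s\sigma_{\min}}{20}\Big)^k\operatorname{dist}(F_0,F_\star).
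$$

The main theorem of [1] is a special case. We leave aside $1\times1$ matrices, for which its condition on $p$ is empty.

**Corollary 1 ([1, Theorem 1]).** *Let Assumptions 1 and 2 hold with $\bar d\ge2$. There are absolute constants $C_3,C_4$ such that, if*

$$
p\ge\frac{C_3\mu^3r^3\kappa^{16}\,\bar d\log\bar d}{d^2},\qquad 0<s\le\frac{d}{C_4\,\bar d^{3/2}\sqrt{\mu r}\,\kappa^4\sigma_{\max}},
$$

*then with probability at least $1-n^{-5}$, for all $0\le k\le n^4$,*

$$
\operatorname{dist}(F_k,F_\star)\le\Big(1-\frac{s\sigma_{\min}}{100}\Big)^k\operatorname{dist}(F_0,F_\star).
$$

*Proof.* Take $C_3=4C_1$ and $C_4=6400$. Since $n\log n\le4\bar d\log\bar d$, the first condition in (3) holds. From $p\le1$ we get $(\mu r)^3\le\bar d$. Together with $\log\bar d\le2\bar d^{1/3}$, this gives $\sqrt{\mu r}\log\bar d\le2\sqrt{\bar d}$. Hence $800\mu r\,n\log n\le6400\sqrt{\mu r}\,\bar d^{3/2}$, and the second condition in (3) holds. ∎

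### A. Proof Roadmap

**Normalization.** Replacing $(M_\star,F_k,s)$ by $(M_\star/\sigma_{\min},\,F_k/\sqrt{\sigma_{\min}},\,s\sigma_{\min})$ preserves the algorithm and the claim. We therefore assume $\sigma_{\min}=1$ and $\sigma_{\max}=\kappa$. Set

$$
\nu=\frac{\mu r}{d},\qquad h=100\,\nu\kappa^3\log n,\qquad\rho=1-\frac s{20},\qquad\varepsilon=\frac1{200}.
$$

**Mathematical induction.** We fix one event on which $\Omega$ and $F_0$ are well behaved (Lemmas 1 and 2). On this event we prove the following for every $k$.

**Hypothesis 1.** For all $0\le t\le k$:

- (a) $\operatorname{dist}(F_t,F_\star)\le\rho^t\operatorname{dist}(F_0,F_\star)$;
- (b) $\|F_t-F_\star\|_{\mathrm F}\le\varepsilon/\sqrt\kappa$;
- (c) $\|F_t\|_{2,\infty}^2\le h$.

Here $F_\star$ is rotated once to match $F_0$, and then stays fixed. The three statements imply that the next step contracts the distance (Lemma 4), which gives (a). The step lengths are then bounded by a geometric series, whose sum gives (b). Statement (c) follows from the linear growth bound (Lemma 3) at early times, and from the tail of the same series afterwards.

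## IV. Conclusion

Linear convergence of VGD for asymmetric matrix completion can be proved without decoupling the iterates from the samples. Row norms grow slowly for a deterministic reason, and the iterates settle before this growth matters. The resulting bound on squared row norms is weaker than the intermediate bound in [1] by a factor of order $\kappa^2\log n$, but this causes no loss in the convergence theorem.

## Appendix A. Proof of Theorem 1

The letter $C$ denotes absolute constants that do not depend on $C_1$. After normalization, (3) reads

$$
p\ge C_1r\nu^2\kappa^7n\log n,\qquad 8nhs\le1. \tag{4}
$$

Since $\nu n\ge r\ge1$, we have

$$
1\ge p\ge C_1\nu\kappa^7\log n\ge C_1\frac{\log n}{n}. \tag{5}
$$

In particular, for large $C_1$ we have $\log n\ge1$, $nh\ge1$ and $s\le1$.

By Assumption 2, the entries of $M_\star$ are at most $\nu\kappa$ in absolute value, and its rows and columns have squared norm at most $\nu\kappa^2$. Also $\|F_\star\|_{2,\infty}^2\le\nu\kappa\le h$. Define

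$$
\langle A,B\rangle_\Omega=\frac1p\sum_{(i,j)\in\Omega}A_{ij}B_{ij},\qquad\|A\|_\Omega^2=\langle A,A\rangle_\Omega,\qquad\theta=(np)^{1/3},
$$

and let $\mathcal L=\{AY_\star^\top+X_\star B^\top:A\in\mathbb R^{d_1\times r},\,B\in\mathbb R^{d_2\times r}\}$ be the tangent space.

Lemmas 1–4 below are proved in Appendix C. The first two contain all the probability in the argument.

**Lemma 1 (Sampling set).** *With probability at least $1-n^{-6}$, the following hold.*

*(i) Each row and each column has at most $2np$ observed entries.*

*(ii) For all $L\in\mathcal L$, $\ \frac12\|L\|_{\mathrm F}^2\le\|L\|_\Omega^2\le2\|L\|_{\mathrm F}^2$.*

*(iii) For all $\alpha>0$, $a\in[0,\alpha]^{d_1}$ and $b\in[0,\alpha]^{d_2}$,*

$$
\frac1p\sum_{(i,j)\in\Omega}a_ib_j\le\theta\|a\|_1\|b\|_1+\frac{64\alpha}{p}\big(\|a\|_1+\|b\|_1\big).
$$

Part (iii) is what absorbs the logarithm in $h$. The usual spectral estimate has $\alpha\sqrt{n/p}$ in place of $\alpha/p$, and would require a second factor $\log n$ in the sampling rate.

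**Lemma 2 (Initial point).** *With probability at least $1-n^{-6}$, there is an orthogonal matrix $O$ such that*

$$
\|F_0-F_\star O\|_{\mathrm F}^2\le\frac{Cr\nu\kappa^2}{p},\qquad\|F_0\|_{2,\infty}^2\le40\nu\kappa^3 .
$$

Both lemmas hold together with probability at least $1-n^{-5}$. We work on this event from now on.

Replace $F_\star$ by $F_\star O$. This changes neither $X_\star Y_\star^\top$, the distance (2), the space $\mathcal L$, nor the row norms and singular values of the factors. Put $\delta=\|F_0-F_\star\|_{\mathrm F}$, so that $\operatorname{dist}(F_0,F_\star)\le\delta$. Lemma 2, (4) and (5) give

$$
\kappa^2nh\delta^2\le\frac{Cr\nu^2\kappa^7n\log n}{p}\le\frac C{C_1},\qquad
(\theta\delta^2)^3\le\frac{Cnr^3\nu^3\kappa^6}{p^2}\le\frac{Cr}{C_1^2\nu n}\le\frac C{C_1^2},\qquad
\frac hp\le\frac{100}{C_1}.
$$

For large $C_1$ it follows that

$$
121\sqrt{nh\kappa}\;\delta\le\frac{\varepsilon}{\sqrt\kappa},\qquad\theta\delta^2+\frac{384h}{p}\le\varepsilon^2. \tag{6}
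$$

The next two lemmas describe one step $F^+=F-s\nabla f(F)$ from an arbitrary point $F$, which may depend on $\Omega$. Write $E=XY^\top-M_\star$.

**Lemma 3 (Row growth).** *If $\|F\|_{2,\infty}^2\le h$, then*

$$
\|\nabla f(F)\|_{\mathrm F}^2\le4nh\|E\|_\Omega^2,\qquad\|F^+\|_{2,\infty}^2\le\|F\|_{2,\infty}^2+2s\nu\kappa^2 .
$$

**Lemma 4 (Contraction).** *Suppose that $D\triangleq\operatorname{dist}(F,F_\star)\le\delta$, $\|F-F_\star\|_{\mathrm F}\le\varepsilon/\sqrt\kappa$ and $\|F\|_{2,\infty}^2\le h$. Then*

$$
\operatorname{dist}(F^+,F_\star)\le\rho D,\qquad\|\nabla f(F)\|_{\mathrm F}\le6\sqrt{nh\kappa}\,D .
$$

Hypothesis 1 holds for $k=0$ by Lemma 2 and (6). Assume that it holds for $k$. Then Lemmas 3 and 4 apply to each of $F_0,\dots,F_k$.

### A. Inductive Step for Hypothesis 1(a) and (b)

Lemma 4 at $F_k$ gives (a) for $k+1$. Its gradient bound gives, for $0\le t\le k$,

$$
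\|F_{k+1}-F_t\|_{\mathrm F}\le6s\sqrt{nh\kappa}\;\delta\sum_{u\ge t}\rho^u=120\sqrt{nh\kappa}\;\delta\rho^t. \tag{7}
$$

Taking $t=0$ and using (6), we obtain

$$
\|F_{k+1}-F_\star\|_{\mathrm F}\le\delta+120\sqrt{nh\kappa}\;\delta\le\varepsilon/\sqrt\kappa,
$$

which is (b).

### B. Inductive Step for Hypothesis 1(c)

Let $k_0=\lceil20s^{-1}\log n\rceil$, so that $sk_0\le21\log n$ and $\rho^{k_0}\le1/n$. For $t=\min\{k+1,k_0\}$, Lemmas 2 and 3 give

$$
\|F_t\|_{2,\infty}^2\le40\nu\kappa^3+42\nu\kappa^2\log n\le0.82\,h .
$$

This proves (c) if $k+1\le k_0$. Otherwise, (6) and (7) give $\|F_{k+1}-F_{k_0}\|_{\mathrm F}\le\varepsilon/n\le\varepsilon\sqrt h$. Hence

$$
\|F_{k+1}\|_{2,\infty}\le(\sqrt{0.82}+\varepsilon)\sqrt h\le\sqrt h .
$$

The induction is complete, and statement (a) is Theorem 1. ∎

**Remark.** The balancing bound of [1, Lemma 4] follows as a by-product. Since $X^\top\nabla_Xf=(\nabla_Yf)^\top Y$, one step changes $X^\top X-Y^\top Y$ by at most $s^2\|\nabla f\|_{\mathrm F}^2$ in Frobenius norm. This matrix vanishes at $k=0$. In normalized units, Lemma 4 and (6) therefore give

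$$
\|X_k^\top X_k-Y_k^\top Y_k\|_{\mathrm F}\le720\,snh\kappa\delta^2\le\frac{s}{100\kappa}.
$$

## Appendix B. Auxiliary Lemmas

**Lemma 5 (Matrix Bernstein, [17, Theorem 1.6]).** *Let $Z_1,Z_2,\dots$ be finitely many independent centered $m_1\times m_2$ random matrices with $\|Z_i\|\le R$. Suppose that $\|\sum_i\mathbb EZ_iZ_i^\top\|\le v$ and $\|\sum_i\mathbb EZ_i^\top Z_i\|\le v$. Then, for $t\ge0$,*

$$
\mathbb P\Big\{\Big\|\sum_iZ_i\Big\|\ge t\Big\}\le(m_1+m_2)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).
$$

We use only one consequence. By (5), $2\nu\kappa^2/p\le2/(C_1\log n)$. Thus, for large $C_1$ and $m_1,m_2\le n^2$,

$$
R,v\le\frac{2\nu\kappa^2}{p}\quad\Longrightarrow\quad\mathbb P\Big\{\Big\|\sum_iZ_i\Big\|\ge\frac18\Big\}\le n^{-10}. \tag{8}
$$

**Lemma 6 ([18, Corollary 3.12 and Remark 3.13]).** *Let $N$ be a symmetric $n\times n$ random matrix whose entries on and above the diagonal are independent and centered. Suppose that $|N_{ij}|\le R$ and $\max_i\sum_j\mathbb EN_{ij}^2\le v$. Then, for an absolute constant $C$ and all $t\ge0$,*

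$$
\mathbb P\big\{\|N\|\ge C\sqrt v+t\big\}\le n\exp\big(-t^2/(CR^2)\big).
$$

## Appendix C. Proofs of Lemmas in Theorem 1

Put $\zeta_{ij}=p^{-1}\mathbf 1\{(i,j)\in\Omega\}-1$. These variables are independent and centered, with $|\zeta_{ij}|\le1/p$ and $\mathbb E\zeta_{ij}^2\le1/p$.

### A. Proof of Lemma 1

(i) Apply (8) to the sum of $\zeta_{ij}/n$ along each row and each column. Here $R,v\le1/(np)\le\nu/p$.

(ii) Let $\phi_{ij}$ be the orthogonal projection of $e_ie_j^\top$ onto $\mathcal L$. Then

$$
\|\phi_{ij}\|_{\mathrm F}^2\le\|U_\star^\top e_i\|^2+\|V_\star^\top e_j\|^2\le2\nu,
$$

and $\sum_{i,j}\phi_{ij}\otimes\phi_{ij}$ is the identity on $\mathcal L$. Hence (8) applies to the operator $\sum_{i,j}\zeta_{ij}\,\phi_{ij}\otimes\phi_{ij}$, with $R,v\le2\nu/p$. Its quadratic form at $L\in\mathcal L$ is $\|L\|_\Omega^2-\|L\|_{\mathrm F}^2$, which gives (ii).

(iii) Both sides are affine in each coordinate of $a$ and $b$. It therefore suffices to check the vertices $a=\alpha\mathbf 1_S$, $b=\alpha\mathbf 1_T$, and we may assume that $S$ and $T$ are nonempty. With $\lambda=p|S||T|$ and $m=|S|+|T|$, the claim becomes

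$$
|\Omega\cap(S\times T)|\le u\triangleq\theta\lambda+64m .
$$

The left side is binomial with mean $\lambda\le u$. Since $u\ge\theta\lambda$, $u\ge64m$ and $|S||T|\le m^2/4$,

$$
\Big(\frac u\lambda\Big)^4\ge\theta^3\,\frac{64m}{\lambda}\ge\frac{256n}{m}\ge\frac{e^5n}{m}.
$$

By Chernoff's bound, the claim fails for this pair with probability at most $(e\lambda/u)^u\le(m/(en))^{16m}$.

At most $\binom nm\le(en/m)^m$ pairs have a given value of $m$. Since $(m/(en))^m$ decreases on $[1,n]$, part (iii) fails with probability at most

$$
\sum_{m=1}^n\Big(\frac m{en}\Big)^{15m}\le n^{-14}.
$$

The total failure probability is at most $(n+1)n^{-10}+n^{-14}\le n^{-6}$. ∎

### B. Proof of Lemma 2

Write $\mathcal S(M)=\begin{bmatrix}0&M\\M^\top&0\end{bmatrix}$, and let $A=\mathcal S(p^{-1}\mathcal P_\Omega(M_\star))$ and $A_\star=\mathcal S(M_\star)$. Apply Lemma 6 with $v=\nu\kappa^2/p$ and $R=\nu\kappa/p$. By (5), $R\sqrt{\log n}\le\sqrt v$. So, with probability at least $1-n^{-10}$,

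$$
\eta\triangleq\|A-A_\star\|\le C\kappa\sqrt{\nu/p}. \tag{9}
$$

**Frobenius error.** The matrix $X_0Y_0^\top-M_\star$ has rank at most $2r$. Its norm is at most $2\eta$, by the optimality of the truncated SVD.

The positive parts of $\mathcal S(X_0Y_0^\top)$ and $\mathcal S(M_\star)$ are $\frac12F_0F_0^\top$ and $\frac12F_\star F_\star^\top$. Taking the positive part is the projection onto the positive semidefinite cone, so it does not increase Frobenius distances. Therefore

$$
\|F_0F_0^\top-F_\star F_\star^\top\|_{\mathrm F}\le2\sqrt2\,\|X_0Y_0^\top-M_\star\|_{\mathrm F}\le8\sqrt r\,\eta .
$$

Choose an orthogonal $O$ for which $F_0^\top F_\star O$ is symmetric positive semidefinite. Put $G=F_0-F_\star O$ and $H=F_0+F_\star O$. Then $G^\top H$ is symmetric, and $H^\top H\succeq O^\top F_\star^\top F_\star O\succeq2I$. Hence

$$
\|F_0F_0^\top-F_\star F_\star^\top\|_{\mathrm F}^2=\tfrac14\|GH^\top+HG^\top\|_{\mathrm F}^2=\tfrac12\|GH^\top\|_{\mathrm F}^2+\tfrac12\|G^\top H\|_{\mathrm F}^2\ge\|G\|_{\mathrm F}^2 .
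$$

Together with (9), the last two displays prove the first bound.

**Row norms.** For $l\in[n]$, let $A_l$ be $A$ with row and column $l$ set to zero. Let $W$ and $W_l$ hold orthonormal eigenvectors for the $r$ largest eigenvalues of $A$ and $A_l$. We take $W=[U_0^\top,V_0^\top]^\top/\sqrt2$, and choose $W_l$ as a function of $A_l$ alone.

Row $l$ of $A$ is independent of $W_l$. Conditionally on $W_l$, the vector $e_l^\top(A-A_\star)W_l/\|W_l\|_{2,\infty}$ is thus a sum of independent centered vectors, with $R\le\nu\kappa/p$ and $v\le\nu\kappa^2/p$. By (8), with probability at least $1-n^{-9}$,

$$
\beta\triangleq\max_l\|e_l^\top AW_l\|\le\kappa\sqrt\nu+\tfrac18\max_l\|W_l\|_{2,\infty}. \tag{10}
$$

By (5) and (9), both $A$ and $A_l$ lie within $\eta+2\kappa\sqrt\nu\le1/4$ of $A_\star$ in norm. By Weyl's inequality, each has $r$ eigenvalues at least $3/4$, and all its other eigenvalues are at most $1/4$. Since row $l$ of $A_l$ vanishes, it follows that $e_l^\top W_l=0$. Writing $A_lW_l=W_l\Lambda_l$, we get

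$$
AW_l-W_l\Lambda_l=(A-A_l)W_l=e_le_l^\top AW_l .
$$

Multiply on the left by $W_\perp^\top$, where $W_\perp$ holds the remaining eigenvectors of $A$. The left side becomes $W_\perp^\top W_l$, with each entry multiplied by an eigenvalue difference of size at least $1/2$. Consequently,

$$
\|WW^\top-W_lW_l^\top\|=\|W_\perp^\top W_l\|\le\|W_\perp^\top W_l\|_{\mathrm F}\le2\beta .
$$

Applying this difference of projections to $e_l$ gives $\|e_l^\top W\|\le2\beta$ for every $l$. Applying it to the other basis vectors then gives $\|W_l\|_{2,\infty}\le4\beta$.

Now (10) gives $\beta\le\kappa\sqrt\nu+\beta/2$, so $\|W\|_{2,\infty}\le2\beta\le4\kappa\sqrt\nu$. Finally, $F_0=\sqrt2\,W\Sigma_0^{1/2}$ and $\|\Sigma_0\|\le5\kappa/4$, so $\|F_0\|_{2,\infty}^2\le40\nu\kappa^3$. ∎

### C. Proof of Lemma 3

Fix $i$, and let all sums run over those $j$ with $(i,j)\in\Omega$. Row $i$ of $\nabla_Xf$ is $g_i=p^{-1}\sum_jE_{ij}y_j$. By Cauchy–Schwarz and Lemma 1(i),

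$$
\|g_i\|^2\le\Big(\frac1p\sum_j\|y_j\|^2\Big)\Big(\frac1p\sum_jE_{ij}^2\Big)\le\frac{2nh}{p}\sum_jE_{ij}^2 .
$$

Summing over $i$, and doing the same for $\nabla_Yf$, proves the first bound.

Since $2nhs\le1$ and $E_{ij}=x_i^\top y_j-[M_\star]_{ij}$,

$$
\begin{aligned}
\|x_i-sg_i\|^2-\|x_i\|^2&\le\frac sp\sum_j\big(E_{ij}^2-2E_{ij}\,x_i^\top y_j\big)\\
&=\frac sp\sum_j\big([M_\star]_{ij}^2-(x_i^\top y_j)^2\big)\le s\,\|e_ie_i^\top M_\star\|_\Omega^2 .
\end{aligned}
$$

The matrix $e_ie_i^\top M_\star$ lies in $\mathcal L$, so Lemma 1(ii) bounds the last expression by $2s\nu\kappa^2$. The same argument applies to the rows of $Y$, with $M_\star e_je_j^\top\in\mathcal L$. ∎

### D. Proof of Lemma 4

**Alignment.** Let $\tau=\|F-F_\star\|_{\mathrm F}\le\varepsilon/\sqrt\kappa$. The singular values of $X$ and $Y$ are at least $1-\tau\ge2/3$.

Consider any $Q$ that does at least as well as $I$ in (2). Then $\|X(Q-I)\|\le2\tau$ and $\|Y(Q^{-\top}-I)\|\le2\tau$, so $\|Q^{\pm1}-I\|\le3\tau$. These matrices lie in a compact subset of $\mathrm{GL}(r)$, so the infimum is attained. Fix a minimizer $Q$, and put

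$$
\Delta_X=XQ-X_\star,\qquad\Delta_Y=YQ^{-\top}-Y_\star,\qquad\Gamma=Q^\top Q .
$$

Then $\|\Delta_X\|_{\mathrm F}^2+\|\Delta_Y\|_{\mathrm F}^2=D^2$, $\|Q^{\pm1}\|^2\le2$ and $\|\Gamma^{\pm1}-I\|\le7\tau$. The residual splits as

$$
E=L+\Delta_X\Delta_Y^\top,\qquad L\triangleq\Delta_XY_\star^\top+X_\star\Delta_Y^\top .
$$

**The linear part.** Differentiating (2) along $Q(I+tJ)$ at $t=0$, for arbitrary $J\in\mathbb R^{r\times r}$, gives

$$
(X_\star+\Delta_X)^\top\Delta_X=\Delta_Y^\top(Y_\star+\Delta_Y).
$$

Hence $\|X_\star^\top\Delta_X-\Delta_Y^\top Y_\star\|_{\mathrm F}\le D^2$. Using $2\langle A,B\rangle\ge-\frac12\|A-B\|_{\mathrm F}^2$ and $D\le\tau\le1$, we get

$$
\|L\|_{\mathrm F}^2=\|\Delta_XY_\star^\top\|_{\mathrm F}^2+\|X_\star\Delta_Y^\top\|_{\mathrm F}^2+2\langle X_\star^\top\Delta_X,\Delta_Y^\top Y_\star\rangle\ge D^2-\tfrac12D^4\ge\tfrac12D^2 .
$$

Lemma 1(ii) now gives, for all $A$ and $B$,

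$$
\|L\|_\Omega\ge\frac D2,\qquad\|AY_\star^\top+X_\star B^\top\|_\Omega\le2\sqrt\kappa\,\big(\|A\|_{\mathrm F}^2+\|B\|_{\mathrm F}^2\big)^{1/2}. \tag{11}
$$

**The quadratic part.** Let $a_i$ and $b_j$ be the squared row norms of $\Delta_X$ and $\Delta_Y$. They are at most $(\sqrt2+1)^2h\le6h$, and $\|a\|_1+\|b\|_1=D^2\le\delta^2$. For any $J\in\mathbb R^{r\times r}$, Lemma 1(iii) and (6) give

$$
\|\Delta_XJ\Delta_Y^\top\|_\Omega^2\le\frac{\|J\|^2}{p}\sum_{(i,j)\in\Omega}a_ib_j\le\|J\|^2\Big(\theta\delta^2+\frac{384h}{p}\Big)D^2\le\varepsilon^2\|J\|^2D^2. \tag{12}
$$

In particular, $\|E-L\|_\Omega\le\varepsilon D$. With (11), this gives $\|E\|_\Omega\le3\sqrt\kappa D$. The gradient bound now follows from Lemma 3.

**One step.** Define

$$
\begin{aligned}
Z&\triangleq\Delta_XQ^\top Y^\top+XQ^{-\top}\Delta_Y^\top\\
&=\Delta_X\Gamma Y_\star^\top+X_\star\Gamma^{-1}\Delta_Y^\top+\Delta_X(\Gamma+\Gamma^{-1})\Delta_Y^\top .
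\end{aligned}
$$

By (11) and (12),

$$
\|Z-L\|_\Omega\le14\tau\sqrt\kappa\,D+3\varepsilon D\le17\varepsilon D\le D/10 .
$$

Therefore $\|Z\|_\Omega\ge2D/5$ and $\|Z-E\|_\Omega\le D/5$.

Use the same $Q$ in (2) for $F^+$. By Lemma 3 and $8nhs\le1$,

$$
\begin{aligned}
\operatorname{dist}(F^+,F_\star)^2
&\le\|\Delta_X-s(\nabla_Xf)Q\|_{\mathrm F}^2+\|\Delta_Y-s(\nabla_Yf)Q^{-\top}\|_{\mathrm F}^2\\
&\le D^2-2s\langle E,Z\rangle_\Omega+2s^2\|\nabla f(F)\|_{\mathrm F}^2\\
&\le D^2-2s\langle E,Z\rangle_\Omega+s\|E\|_\Omega^2\\
&=D^2-s\|Z\|_\Omega^2+s\|Z-E\|_\Omega^2\\
&\le\Big(1-\frac{3s}{25}\Big)D^2\le\rho^2D^2 .\qquad\blacksquare
\end{aligned}
$$
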